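# Sharp gaps for term-by-term convexification in cardinality constrained concave cost minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu and Ahmed formulate the minimization of $\sum_{\ell=1}^L f_\ell(a_\ell'x)$ over binary vectors with $e'x\le k$ by convexifying each term together with the cardinality constraint. We determine how much this formulation can lose even when all $L$ convex hulls are known completely. The functions $f_\ell$ are concave and nondecreasing with $f_\ell(0)=0$, the vectors $a_\ell$ are nonnegative, and the loss at a fractional point is the ratio of the convex envelope of the sum to the sum of the convex envelopes. Without the constraint this ratio is one. With it, the worst case is exactly $1+(k-1)(1-1/L)$. On points with $e'x\le\rho k$, for fixed $0<\rho<1$, the worst case is $\Theta(\min\{k,L/\ln L\})$, and for $k\ge L^2$ it is asymptotic to $L/((1-\rho)\ln L)$ as $L\to\infty$. For the costs $f_\ell(z)=z^\alpha$ with fixed $0<\alpha<1$, which include the mean-risk case, the last expression becomes $\alpha^\alpha\big(L/((1-\rho)\ln L)\big)^{1-\alpha}$. These two asymptotic formulas are unchanged if every group of at most $L^\sigma$ terms is convexified jointly, for any fixed $0\le\sigma<1/2$.

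## 1 Introduction

Many models of risk aversion and of economies of scale lead to the problem

$$\min\Big\{c'x+\sum_{\ell=1}^L f_\ell(a_\ell'x):\ x\in X\subseteq\{0,1\}^n\Big\}.\tag{1}$$

Throughout the paper $a_\ell\in\mathbb R^n_+$, each $f_\ell:\mathbb R_+\to\mathbb R_+$ is concave and nondecreasing with $f_\ell(0)=0$, and $X$ implies $e'x\le k$. Here $e$ is the vector of ones and $k$ is a positive integer. Two examples follow.

**Mean-risk costs:** Suppose that accepting customer $i$ adds an independent demand of variance $a_{\ell i}$ for product $\ell$. The total safety stock is then proportional to $\sum_\ell\sqrt{a_\ell'x}$.

**Fixed charges:** If $a_\ell$ is binary and $f_\ell(z)=\min\{z,1\}$, the sum in (1) counts the resources needed by the selected items. With $c=0$ and $X=\{x:e'x=k\}$ this is the minimum $k$-union problem.

Yu and Ahmed [14] replace the $\ell$-th term by a variable $w_\ell$ and add inequalities valid for

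$$\mathcal P_\ell=\{(w_\ell,x)\in\mathbb R\times\{0,1\}^n:\ w_\ell\ge f_\ell(a_\ell'x),\ e'x\le k\}.$$

They describe $\operatorname{conv}(\mathcal P_\ell)$ when the components of $a_\ell$ are identical, and give some of its facets otherwise. The most that this line of work can deliver is a complete description of each of the $L$ hulls. We ask how strong the formulation would then be.

We also allow inequalities that combine several terms. For $J\subseteq[L]=\{1,\dots,L\}$ let

$$\mathcal P_J=\{(w_J,x)\in\mathbb R^J\times\{0,1\}^n:\ (w_\ell,x)\in\mathcal P_\ell\ \ \forall\,\ell\in J\}.$$

For $s\in[L]$ and $x\in[0,1]^n$ with $e'x\le k$, define

$$\varphi_s(x)=\min\Big\{\sum_{\ell=1}^L w_\ell:\ (w_J,x)\in\operatorname{conv}(\mathcal P_J)\ \text{ for all } J \text{ with } |J|=s\Big\}.$$

Then $\varphi_1\le\dots\le\varphi_L$. The function $\varphi_1$ is the term-by-term bound, and $\varphi_L$ is the convex envelope of the whole sum under the cardinality constraint. Every difference $\varphi_L(x)-\varphi_s(x)$ shows up in an instance of (1). Indeed, if $X=\{x:e'x\le k\}$ and $-c$ is a subgradient of $\varphi_L$ at $x$, the relaxation based on $\varphi_s$ falls short of the optimum by at least this difference.

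An instance has *type* $\alpha\in(0,1)$ if $f_\ell(z)=z^\alpha$ for all $\ell$. *Type* $0$ places no further restriction on the functions $f_\ell$. For a given type and a *load* $\rho\in(0,1]$, let

$$\operatorname{gap}_s(k,L,\rho)=\sup\frac{\varphi_L(x)}{\varphi_s(x)}.$$

The supremum is over all $n$, all instances of that type, and all $x\in[0,1]^n$ with $e'x\le\rho k$ and $\varphi_s(x)>0$. Loads below one arise when $k$ is only an implied bound, as in the knapsack problems of [14]. We use the convention $0^0=1$.

We obtain three results, each for every fixed type $\alpha\in[0,1)$. First, at full load,

$$\operatorname{gap}_s(k,L,1)=\frac sL+\Big(1-\frac sL\Big)k^{1-\alpha}.$$

So two complete hulls can already be too weak by a factor $(k+1)/2$. This result is elementary.

Second, and this is the main result, a constant fraction of slack gives a bound that depends on neither $k$ nor $n$. For fixed $\rho\in(0,1)$ and $\sigma\in[0,1/2)$, uniformly over $k\ge L^2$ and $s\le L^\sigma$,

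$$\operatorname{gap}_s(k,L,\rho)=(1+o(1))\,\alpha^\alpha\Big(\frac{L}{(1-\rho)\ln L}\Big)^{1-\alpha}\qquad(L\to\infty).\tag{2}$$

For mean-risk costs the right-hand side is asymptotic to $\sqrt{L/(2(1-\rho)\ln L)}$. The upper bound in (2) holds for all $k$. For any fixed $\sigma<1$ the lower bound holds up to a constant factor.

Third, for fixed $\rho\in(0,1)$ we show that $\operatorname{gap}_1(k,L,\rho)=\Theta(\min\{k,L/\ln L\}^{1-\alpha})$ for all $k\ge1$ and $L\ge2$. We do not determine the leading constant for $k$ between order $L/\ln L$ and $L^2$. All our upper bounds compare envelopes under the cardinality constraint alone, and further constraints in $X$ may cause further losses.

We end the introduction with the related literature. Without a cardinality constraint, the results of Edmonds [5] and Lovász [9] describe the hull of each term. The intersection of these hulls is then the joint hull [1], a fact that is applied to conic sets in [8]. After [14], Yu and Küçükyavuz [15] found new facets when $a_\ell$ has two distinct values, and the complete hull in that case for $k=2$. Qian et al. [12] describe the hull of one term under generalized upper bound constraints. Our lower bounds apply to the inequalities of [14, 15] and to every other inequality valid for a set $\mathcal P_\ell$.

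Term-by-term relaxations of multilinear functions on a box are compared with the convex hull in [2, 10], and joint hulls of multilinear terms under a cardinality constraint are studied in [3]. The closest lower bounds that we know are those of Chlamtáč, Dinitz and Makarychev [4] for minimum $k$-union. They prove integrality gaps of order $n^{1/2}$, up to logarithms, for the basic semidefinite relaxation, and nearly $n^{1/4}$ for Sherali–Adams relaxations. Section 2.4 uses a standard random set system of the kind found in that literature. The sharp constant in (2) comes from a different, weighted construction. We are not aware of an earlier upper bound that depends only on $L$ and $\rho$. Two of our tools are borrowed from other areas: stable random projections are used for sketching in [7], and our volume comparison resembles those used for entropy numbers in [13].

## 2 The Gap to the Convex Envelope

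Let $N=\{1,\dots,n\}$ and write $y(S)=\sum_{i\in S}y_i$ for a vector $y$. Put $F_\ell(S)=f_\ell(a_\ell(S))$ and $F=\sum_\ell F_\ell$. These set functions are nondecreasing, submodular and subadditive.

A *representation* of $x$ is a random set $S\subseteq N$ with $|S|\le k$ and $\Pr(i\in S)=x_i$ for all $i$. The polytope $\{x\in[0,1]^n:e'x\le k\}$ is integral, so each of its points has a representation. By definition, $(w_J,x)\in\operatorname{conv}(\mathcal P_J)$ if and only if some representation satisfies $\mathbb E F_\ell(S)\le w_\ell$ for all $\ell\in J$. In particular, $\varphi_L(x)$ is the minimum of $\mathbb EF(S)$ over all representations of $x$.

We fix the type $\alpha$ and write

$$\Lambda=\ln L,\qquad \beta=\frac{\alpha}{1-\alpha},\qquad g=\alpha^\alpha\Big(\frac L\Lambda\Big)^{1-\alpha}.$$

Asymptotic notation refers to $L\to\infty$. Error terms may depend on the fixed parameters $\alpha,\rho,\sigma,\varepsilon$, but not on $n$, $k$ or the instance.

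### 2.1 Full load: The Exact Gap

We begin with estimates for a single term.

**Lemma 2.1.1.** *Let $q\in\{1,\dots,k\}$. Every nonempty $S$ with $|S|\le q$ satisfies*

$$\frac1q\sum_{i\in S}f_\ell(qa_{\ell i})\le F_\ell(S)\le\max_{i\in S}f_\ell(qa_{\ell i}).\tag{3}$$

*Every $(w_\ell,x)\in\operatorname{conv}(\mathcal P_\ell)$ satisfies*

$$\frac1q\sum_{i\in N}x_if_\ell(qa_{\ell i})\le\Big(\frac kq\Big)^{1-\alpha}w_\ell,\tag{4}$$

$$\int_0^1F_\ell(\{i:x_i\ge\tau\})\,d\tau\le w_\ell.\tag{5}$$

*Proof.* The number $a_\ell(S)$ is the average of the numbers $qa_{\ell i}$, $i\in S$, and of $q-|S|$ zeros. Concavity and monotonicity give (3). Taking expectations in the left inequality of (3) gives (4) for $q=k$. The general case follows from $f_\ell(qz)\le(q/k)^\alpha f_\ell(kz)$. Finally, (5) is the extended polymatroid inequality [5, 9] for a permutation that sorts $x$ in nonincreasing order. □

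**Theorem 2.1.2.** *For every type $\alpha\in[0,1)$ and all integers $k\ge1$ and $1\le s\le L$,*

$$\operatorname{gap}_s(k,L,1)=\frac sL+\Big(1-\frac sL\Big)k^{1-\alpha}.$$

*Proof.* Let $w$ attain $\varphi_s(x)$. For each $J$ of size $s$, let $S_J$ be a representation with $\mathbb EF_\ell(S_J)\le w_\ell$ for all $\ell\in J$. For $\ell\notin J$, subadditivity and (4) with $q=1$ give

$$\mathbb EF_\ell(S_J)\le\sum_ix_if_\ell(a_{\ell i})\le k^{1-\alpha}w_\ell.$$

Choosing $J$ uniformly at random proves the upper bound.

For the lower bound we may assume $k\ge2$. Let $N$ be the disjoint union of a set $N_0$ of size $k-1$ and sets $N_1,\dots,N_L$ of size $k$. Let $a_\ell$ be the incidence vector of $N_\ell$. If $\alpha=0$, take $f_\ell(z)=\min\{z,1\}$. Put

$$p=\frac1{s+(L-s)k},\qquad x_i=1-sp\ \ (i\in N_0),\qquad x_i=p\ \ (i\notin N_0).$$

Given $J$ of size $s$, assign probability $p$ to each set $N_\ell$ with $\ell\in J$, and to each set $N_0\cup\{i\}$ with $i\in N_\ell$ and $\ell\in[L]\setminus J$. This is a representation of $x$ in which every term of $J$ has expectation $pk^\alpha$. Hence $\varphi_s(x)\le Lpk^\alpha$.

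Now let $S$ be any representation of $x$. Since $e'x=k$, we have $|S|=k$ almost surely. Thus $j=|S\setminus N_0|$ lies between $1$ and $k$, and $\mathbb Ej=Lkp=1+sp(k-1)$. Subadditivity and concavity give

$$F(S)\ge j^\alpha\ge1+(j-1)\frac{k^\alpha-1}{k-1}.$$

Therefore $\varphi_L(x)\ge1+sp(k^\alpha-1)=(L-s)kp+spk^\alpha$. Dividing by $Lpk^\alpha$ completes the proof. □

For $\alpha=0$, $c=0$ and $X=\{x:e'x=k\}$, this example has optimal value one. Its ratio is therefore also an ordinary integrality gap.

### 2.2 Partial load: Upper Bound

We construct one representation that is good for the sum of all terms. Fix $q\in\{1,\dots,k\}$ and define the *size* of item $i$ as

$$U_i=\sum_{\ell=1}^L f_\ell(qa_{\ell i}).$$

If $|S|\le q$ and all items of $S$ have size at most $V$, then

$$F(S)\le L^{1-\alpha}V.\tag{6}$$

For $\alpha=0$ this follows from (3). For $\alpha>0$ we have $\sum_\ell qa_{\ell i}\le U_i^{1/\alpha}$. Hence $\sum_\ell a_\ell(S)\le V^{1/\alpha}$, and concavity gives (6).

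The next lemma improves on (6) when the $q$ items can be chosen from a larger pool. Put $B=\lceil L/\Lambda^2\rceil$ and $D=\lceil L/\Lambda^4\rceil$.

**Lemma 2.2.1.** *Every set $M$ of at least $qD$ items, each of size at most $V$, contains a set $S$ with $|S|=q$ and $F(S)\le(1+o(1))gV$. The error term does not depend on $q$.*

*Proof.* We may assume that $V>0$ and that $L$ is large. For $i\in M$ choose numbers $v_{\ell i}\ge f_\ell(qa_{\ell i})/V$ with $\sum_\ell v_{\ell i}=1$. Put $t=\Lambda-\Lambda^{3/4}$.

We define events $E_i$, $i\in M$, on a common probability space, with $\Pr(E_i)\ge1/D$. The expected number of events that occur is then at least $q$, so some outcome lies in $E_i$ for $q$ different items. These items will form $S$. There are two cases.

**$\alpha=0$:** Let $\theta_1,\dots,\theta_L$ be independent exponential variables of rate $t$. Let $E_i$ be the event that

$$\theta_\ell\ge v_{\ell i}\ \text{ for all }\ell,\qquad \sum_\ell\theta_\ell\le\Big(1+\frac1\Lambda\Big)\Big(1+\frac Lt\Big).$$

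The first condition has probability $e^{-t}$. Given this condition, $\sum_\ell\theta_\ell$ has mean $1+L/t$, because exponential variables are memoryless. Markov's inequality gives $\Pr(E_i)\ge e^{-t}/(\Lambda+1)\ge1/D$. By (3), the resulting set satisfies

$$F(S)\le V\sum_\ell\theta_\ell\le(1+o(1))\,VL/\Lambda.$$

**$\alpha>0$:** Let $Z_1,\dots,Z_L$ be independent positive stable variables, so that $\mathbb Ee^{-zZ_\ell}=e^{-z^\alpha}$ for $z\ge0$ [6, Section XIII.6]. Put

$$T=\frac t{1-\alpha},\qquad b_{\ell i}=(Tv_{\ell i})^{1/\alpha},\qquad X_i=\sum_\ell b_{\ell i}Z_\ell,\qquad Y=\sum_\ell Z_\ell^{-\beta}.$$

Since $\sum_\ell b_{\ell i}^\alpha=T$, we have $\mathbb Ee^{-zX_i}=e^{-Tz^\alpha}$. Thus $e^{T-X_i}$ is the density of a probability measure $\Pr_i$, whose expectation we denote by $\mathbb E_i$. From $\ln\mathbb E_ie^{-zX_i}=T-T(1+z)^\alpha$ we see that under $\Pr_i$ the variable $X_i$ has mean $\alpha T$ and variance $\alpha(1-\alpha)T$.

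Next we estimate $\mathbb E_iY$. Writing $b=b_{\ell i}$ and using $Z^{-\beta}=\Gamma(\beta)^{-1}\int_0^\infty z^{\beta-1}e^{-zZ}dz$, we obtain

$$\mathbb E_iZ_\ell^{-\beta}=\frac1{\Gamma(\beta)}\int_0^\infty z^{\beta-1}\exp\big(b^\alpha-(b+z)^\alpha\big)\,dz.\tag{7}$$

If $b^\alpha\le1/T$, then since $\beta/\alpha=\beta+1$, the value of (7) is at most

$$\frac{e^{1/T}}{\Gamma(\beta)}\int_0^\infty z^{\beta-1}e^{-z^\alpha}dz=\frac{e^{1/T}\,\Gamma(\beta+1)}{\alpha\Gamma(\beta)}=\frac{e^{1/T}}{1-\alpha}.$$

At most $T^2$ indices $\ell$ have $b^\alpha>1/T$, and each of them has $b^\alpha\le T$. The exponent in (7) is never positive, and it is at most $-z^\alpha/2$ when $z^\alpha\ge2T$. So each of these indices contributes $O(T^{\beta+1})$. Consequently $\mathbb E_iY\le\bar Y$ for a number $\bar Y=(1+o(1))L/(1-\alpha)$ that does not depend on $i$.

Let $E_i$ be the event that

$$|X_i-\alpha T|\le T^{2/3},\qquad Y\le(1+T^{-1/4})\bar Y.$$

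The inequalities of Markov and Chebyshev give $\Pr_i(E_i)\ge\frac12T^{-1/4}-T^{-1/3}\ge T^{-1/3}$. On $E_i$ the density $e^{T-X_i}$ is at most $\exp(t+T^{2/3})$. Since $T^{2/3}=o(\Lambda^{3/4})$, it follows that

$$\Pr(E_i)\ge T^{-1/3}\exp(-t-T^{2/3})\ge1/D.$$

For the resulting set $S$ put $y_\ell=\frac1q\sum_{i\in S}b_{\ell i}$. Then $F_\ell(S)\le(V/T)y_\ell^\alpha$, and $\sum_\ell y_\ell Z_\ell$ is the average of $X_i$ over $S$. Hölder's inequality yields

$$F(S)\le\frac VT\Big(\sum_\ell y_\ell Z_\ell\Big)^\alpha Y^{1-\alpha}\le(1+o(1))\frac VT(\alpha T)^\alpha\Big(\frac L{1-\alpha}\Big)^{1-\alpha}=(1+o(1))gV.\qquad\square$$

**Lemma 2.2.2.** *Every $M\subseteq N$ can be partitioned into $\lceil|M|/q\rceil$ sets $S_j$, each of at most $q$ items, such that*

$$\sum_jF(S_j)\le B^{1-\alpha}F(M)+(1+o(1))\,g\,\frac{U(M)}q.$$

*Proof.* Sort $M$ by nonincreasing size and cut it into consecutive blocks $M_1,M_2,\dots$ of $qB$ items each. The last block may be shorter.

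Split $M_1$ into at most $B$ sets of $q$ items, the last possibly smaller. Their total cost is at most $B^{1-\alpha}F(M)$. This follows from monotonicity if $\alpha=0$, and from monotonicity and concavity in each term if $\alpha>0$.

For $h\ge2$, all items of $M_h$ have size at most $V_h=U(M_{h-1})/(qB)$. While at least $qD$ items of $M_h$ remain, remove a set given by Lemma 2.2.1. Split the rest into at most $D$ sets of $q$ items, the last possibly smaller. By (6), the total cost of this block is at most

$$\big((1+o(1))Bg+DL^{1-\alpha}\big)V_h=(1+o(1))\,g\,\frac{U(M_{h-1})}q.$$

Summing over the blocks proves the bound. Only the last block can produce a set of fewer than $q$ items, and it produces at most one. So the number of sets is as stated. □

**Theorem 2.2.3.** *Fix $\alpha\in[0,1)$ and $\rho\in(0,1)$. Uniformly over $k\ge1$,*

$$\operatorname{gap}_1(k,L,\rho)\le(1+o(1))\frac{g}{(1-\rho)^{1-\alpha}}.$$

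*Proof.* If $k\le\sqrt L$, Theorem 2.1.2 gives the bound $k^{1-\alpha}=o(g)$. So let $k>\sqrt L$, and let $x\in[0,1]^n$ satisfy $e'x\le\rho k$. Define

$$N^+=\{i:x_i>1/\Lambda\},\qquad N^-=N\setminus N^+,\qquad q=k-\lceil x(N^+)\rceil.$$

Then $q-x(N^-)\ge(1-\rho)k-1>0$ for large $L$. Since $q\le k$, this implies

$$\frac kq\le\frac{1+o(1)}{1-\rho},\qquad\frac{x(N^-)}q\le\rho+\frac1k.\tag{8}$$

For $0<\tau\le1/\Lambda$, partition $M_\tau=\{i\in N^-:x_i\ge\tau\}$ by Lemma 2.2.2 and give every part the weight $d\tau$. Only finitely many different sets $M_\tau$ occur. Item $i\in N^-$ receives total weight $x_i$. By (8), the weight of all parts together is at most

$$\int_0^{1/\Lambda}\Big(\frac{|M_\tau|}q+1\Big)d\tau=\frac{x(N^-)}q+\frac1\Lambda\le1.$$

Giving the remaining weight to the empty set defines a random set $S^-\subseteq N^-$ with marginals $x_i$ and at most $q$ items. Let $S^+\subseteq N^+$ be any random set with marginals $x_i$ and at most $\lceil x(N^+)\rceil$ items. Then $S=S^+\cup S^-$ is a representation of $x$.

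Summing (5) over the terms and using monotonicity gives

$$F(N^+)\le\Lambda\,\varphi_1(x),\qquad\int_0^{1/\Lambda}F(M_\tau)\,d\tau\le\varphi_1(x).$$

Summing (4) gives $\int_0^{1/\Lambda}U(M_\tau)\,d\tau/q\le(k/q)^{1-\alpha}\varphi_1(x)$. Therefore

$$\varphi_L(x)\le F(N^+)+\mathbb EF(S^-)\le\Big(\Lambda+B^{1-\alpha}+(1+o(1))\,g\,(k/q)^{1-\alpha}\Big)\varphi_1(x).$$

The first two summands are $o(g)$, and (8) finishes the proof. □

**Remark 2.2.4.** No bound of this kind holds for arbitrary nondecreasing submodular terms. Let $N$ be a $k\times k$ grid, and let $F_1(S)$ and $F_2(S)$ count the rows and the columns met by $S$. At $x=(\rho/k)e$, sampling whole rows or whole columns shows that each envelope is at most $\rho$. But $F(S)\ge2\sqrt{|S|}\ge2|S|/\sqrt k$ whenever $|S|\le k$. The ratio is thus at least $\sqrt k$ at every load, although $L=2$.

### 2.3 Partial load: Matching Lower Bound

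Fix $\rho\in(0,1)$, $\sigma\in[0,1)$ and $0<\varepsilon<\min\{\rho,1/4\}$. Let $k\ge L^2$ and $s\le L^\sigma$, with $L$ large. Put

$$r=\Big\lfloor\frac1{1-\sigma}\Big\rfloor,\qquad R=\lceil r\Lambda\rceil,\qquad m=\lfloor L/R\rfloor,\qquad\gamma=\alpha^\alpha\Big(\frac LR\Big)^{1-\alpha}.$$

Note that $(r+1)(1-\sigma)>1$ and $\gamma=(1+o(1))g/r^{1-\alpha}$.

Each item will be described by a sparse random vector $v\in[0,1]^L$. Fix $R$ disjoint groups of $m$ terms, and choose one term $\ell_j$ from the $j$-th group, uniformly and independently. Independently of these choices, draw $\xi$ from the simplex $\{\xi\in\mathbb R^R_+:\sum_j\xi_j\le1\}$ with density proportional to $\prod_j\xi_j^\beta$. Set $v_{\ell_j}=\xi_j$ and let all other components of $v$ be zero.

For a vector $\theta\in\mathbb R^L_+$ write $|\theta|=\sum_\ell\theta_\ell$. For positive $\theta$ define

$$K(\theta)=\begin{cases}\{v\ge0:\ v\le\theta\}&\alpha=0,\\[2pt]\{v\ge0:\ \sum_\ell\theta_\ell(v_\ell/\theta_\ell)^{1/\alpha}\le|\theta|\}&\alpha>0.\end{cases}$$

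We will see that a large set of items can be cheap only if many of its vectors lie in one region $K(\theta)$ with $|\theta|$ small. The next lemma shows that such regions have small probability.

**Lemma 2.3.1.** *For large $L$, every positive $\theta$ with $|\theta|\le(1-\varepsilon)\gamma$ satisfies $\Pr(v\in K(\theta))\le L^{-r-\varepsilon/2}$.*

*Proof.* The calculation is given in the Appendix. □

Put $G=\lceil L^{r+\varepsilon/4}\rceil$, and let $M$ be a set of $Gk$ items. Given vectors $v^i$, $i\in M$, and a set $J\subseteq[L]$, let $A_J$ be the set of items whose vector has a nonzero component in $J$. Let $A'_J$ be the set of items whose vector has more than $r$ nonzero components in $J$.

**Lemma 2.3.2.** *For large $L$ there are vectors $v^i\ge0$, $i\in M$, each with at most $R$ nonzero components and $|v^i|\le1$, such that:*

1. *if the components of $\theta$ are positive integer multiples of $1/L$ and $|\theta|\le(1-\varepsilon)\gamma$, then $v^i\in K(\theta)$ for fewer than $k/\Lambda$ items;*
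2. *every $J$ of size $s$ satisfies $|A_J|\le Gk/\Lambda$ and $|A'_J|\le Gk/(L\Lambda)$.*

*Proof.* Take independent copies of $v$. A binomial variable is at least $h$ with probability at most $2^{-h}$, provided that $h$ is at least six times its mean [11, Theorem 4.4].

In the first statement the mean is at most $2kL^{-\varepsilon/4}$, by Lemma 2.3.1. Since $\gamma\le L$, there are at most $L^{2L}$ choices of $\theta$. The failure probability is therefore at most $L^{2L}2^{-k/\Lambda}=o(1)$.

For the second statement, $v$ has at least $j$ nonzero components in $J$ with probability at most $(s/m)^j\le L^{-j(1-\sigma)+o(1)}$. This is $o(1/\Lambda)$ for $j=1$ and $o(1/(L\Lambda))$ for $j=r+1$. Both thresholds are at least $k$, so the failure probability is at most $2^{L+1}2^{-k}=o(1)$. □

We now define the instance. Obtain $u_{\ell i}$ by rounding $v^i_\ell$ up to an integer multiple of $1/R^2$. Then $u_{\ell i}\le1$ and $\sum_\ell u_{\ell i}\le1+1/R$. All terms use the same function $f$, namely

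$$f(z)=z^\alpha\ \text{ if }\alpha>0,\qquad f(z)=\frac{\ln(1+z)}{L\ln k}\ \text{ if }\alpha=0.$$

For $i\in M$, define $a_{\ell i}$ by $f(ka_{\ell i})=u_{\ell i}$. Add a set $N_0$ of $d=\lfloor(\rho-\varepsilon)k\rfloor$ items that have weight zero in every term. Finally put

$$x_i=p:=\varepsilon/G\ \ (i\in M),\qquad x_i=1-1/\Lambda\ \ (i\in N_0).$$

Then $e'x\le\varepsilon k+d\le\rho k$.

**Proposition 2.3.3.** *This point satisfies $\varphi_s(x)\le(1+o(1))\varepsilon$.*

*Proof.* Fix $J$ of size $s$. Divide $A_J\setminus A'_J$ into classes according to the pattern $(u_{\ell i})_{\ell\in J}$. The number of patterns is at most $(sR^2+1)^r=o(G/\Lambda)$. The number in which a given component is nonzero is at most

$$H=R^2(sR^2+1)^{r-1}=o(G/L).$$

Treat $A'_J$ as one more class. Cut every class into sets of $k$ items and at most one smaller set. By Lemma 2.3.2 this produces at most $2G/\Lambda$ sets.

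Give each of these sets probability $p$. This uses probability at most $1/\Lambda$, and we assign what is left of $1/\Lambda$ to the empty set. With the remaining probability $1-1/\Lambda$, take $N_0$ together with a random subset of $M\setminus A_J$ that has marginals $p/(1-1/\Lambda)$ and at most $k-d$ items. Such a subset exists because

$$\frac{\varepsilon k}{1-1/\Lambda}\le(1-\rho+\varepsilon)k\le k-d.$$

We have defined a representation $S$ of $x$.

Let $\ell\in J$. Only the sets cut from $A_J$ contribute to $\mathbb EF_\ell(S)$. A set of $k$ items with a common pattern has cost equal to the average of $u_{\ell i}$ over its items. Every other set has cost at most one, by (3), and at most $H+G/(L\Lambda)+1$ of these sets have nonzero cost. Hence

$$\mathbb EF_\ell(S)\le w_\ell:=p\Big(\frac1k\sum_{i\in M}u_{\ell i}+H+\frac G{L\Lambda}+1\Big).$$

The numbers $w_\ell$ do not depend on $J$, and their sum is at most $(1+o(1))pG=(1+o(1))\varepsilon$. □

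**Lemma 2.3.4.** *For large $L$, every $S\subseteq M$ with $\varepsilon^2k\le|S|\le k$ satisfies $F(S)\ge(1-3\varepsilon)\gamma\,(|S|/k)^\alpha$.*

*Proof.* Define

$$\theta^0_\ell=\max_{i\in S}u_{\ell i}\ \text{ if }\alpha=0,\qquad\theta^0_\ell=\Big(\frac1{|S|}\sum_{i\in S}u_{\ell i}^{1/\alpha}\Big)^\alpha\ \text{ if }\alpha>0.$$

If $\alpha>0$, then $F(S)=(|S|/k)^\alpha|\theta^0|$. If $\alpha=0$, the inequality $1+a_{\ell i}\ge(1+ka_{\ell i})/k$ gives $f(a_{\ell i})\ge u_{\ell i}-1/L$, and so $F(S)\ge|\theta^0|-1$. Since $\gamma\to\infty$, it suffices to prove $|\theta^0|\ge(1-2\varepsilon)\gamma$.

Let $\theta_\ell$ be the least integer multiple of $1/L$ that exceeds $(1+\varepsilon)\theta^0_\ell$. If $\alpha=0$, then $v^i\in K(\theta)$ for all $i\in S$. If $\alpha>0$, then

$$\frac1{|S|}\sum_{i\in S}\sum_\ell\theta_\ell\Big(\frac{v^i_\ell}{\theta_\ell}\Big)^{1/\alpha}\le\sum_\ell\theta_\ell\Big(\frac{\theta^0_\ell}{\theta_\ell}\Big)^{1/\alpha}\le\frac{|\theta|}{1+\varepsilon},$$

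so by Markov's inequality $v^i\in K(\theta)$ for at least a fraction $\varepsilon/(1+\varepsilon)$ of $S$.

In both cases $K(\theta)$ contains the vectors of at least $\varepsilon^3k/2\ge k/\Lambda$ items. Lemma 2.3.2 now gives $(1-\varepsilon)\gamma<|\theta|\le(1+\varepsilon)|\theta^0|+1$. For large $L$ this implies $|\theta^0|\ge(1-2\varepsilon)\gamma$. □

**Theorem 2.3.5.** *Fix $\alpha\in[0,1)$, $\rho\in(0,1)$ and $\sigma\in[0,1)$, and let $r=\lfloor1/(1-\sigma)\rfloor$. Uniformly over $k\ge L^2$ and $1\le s\le L^\sigma$,*

$$\operatorname{gap}_s(k,L,\rho)\ge(1-o(1))\,\alpha^\alpha\Big(\frac L{r(1-\rho)\ln L}\Big)^{1-\alpha}.$$

*Instances with $n\le kL^{r+1}$ suffice. If $\sigma<1/2$, then (2) holds.*

*Proof.* Let $S$ be any representation of the point $x$ above, and put $S_0=S\cap M$. Then $\mathbb E|S_0|=\varepsilon k$ and $\mathbb E|N_0\setminus S|\le k/\Lambda$.

Let $E$ be the event that $|S_0|\ge\varepsilon^2k$ and $|N_0\setminus S|\le\varepsilon k$. The second condition fails with probability at most $1/(\varepsilon\Lambda)$. Hence

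$$\mathbb E\big[\,|S_0|\,\mathbf 1_E\big]\ge(\varepsilon-\varepsilon^2-o(1))\,k.$$

On $E$ the cardinality constraint gives $|S_0|\le k-d+\varepsilon k\le(1-\rho+3\varepsilon)k$. By Lemma 2.3.4, on this event,

$$F(S)\ge\frac{(1-3\varepsilon)\gamma}{(1-\rho+3\varepsilon)^{1-\alpha}}\cdot\frac{|S_0|}k.$$

We have $\varphi_s(x)>0$ by (4). Taking expectations and applying Proposition 2.3.3, we obtain

$$\frac{\varphi_L(x)}{\varphi_s(x)}\ge\frac{(1-3\varepsilon)(1-\varepsilon-o(1))}{(1-\rho+3\varepsilon)^{1-\alpha}}\,\gamma.$$

Since $\varepsilon$ can be arbitrarily small, the lower bound follows. The instance has $n\le(G+1)k\le kL^{r+1}$ items. If $\sigma<1/2$, then $r=1$, and Theorem 2.2.3 supplies the matching upper bound because $\varphi_s\ge\varphi_1$. □

### 2.4 Partial load: Arbitrary Cardinality Bounds

It remains to treat small $k$, where slack does not help.

**Proposition 2.4.1.** *For every $\varepsilon\in(0,1)$ there is $\delta>0$ such that the following holds for all large $L$, every type $\alpha$ and every $\rho\in(0,1]$. If $k\le\delta L/\ln L$, then $\operatorname{gap}_1(k,L,\rho)\ge(1-2\varepsilon)k^{1-\alpha}$. For all larger $k$,*

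$$\operatorname{gap}_1(k,L,\rho)\ge(1-2\varepsilon)\Big(\frac{\delta L}{2\ln L}\Big)^{1-\alpha}.$$

*Proof.* In this proof let $R=\lceil4\log_2L\rceil$, $m=\lfloor L/R\rfloor$ and $h=\lfloor4^{-1/\varepsilon}m\rfloor$. Choose $\delta$ so that $h\ge\delta L/\ln L$ for large $L$. Take $L^3$ base items. Each of them chooses, independently and uniformly, one term from each of $R$ disjoint groups of $m$ terms.

Reveal the $jR$ choices of $j\le h$ given base items one at a time. Each choice repeats an earlier one with conditional probability at most $h/m$. The probability of at least $\varepsilon jR$ repetitions is therefore at most

$$2^{jR}(h/m)^{\varepsilon jR}\le2^{-jR}\le L^{-4j}.$$

Since $\sum_{j\ge1}L^{3j}L^{-4j}<1$, we can fix the choices so that any $j\le h$ base items together choose at least $(1-\varepsilon)jR$ terms.

Replace each base item by $b=\lceil k/h\rceil$ copies, so that $n=bL^3$. Let $a_\ell$ be the incidence vector of the set $N_\ell$ of all copies of base items that chose $\ell$. Use $f(z)=z^\alpha$, or $f(z)=\min\{z,1\}$ if $\alpha=0$. Put $x=pe$ with $p=\rho/n$.

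Given $S$ with $|S|\le k$, let $y_i$ be the fraction of the copies of base item $i$ that lie in $S$. Then $y$ belongs to the integral polytope $\{y\in[0,1]^{L^3}:e'y\le h\}$. The cost $F(S)$ is a concave function of $y$, and this function is at least $(1-\varepsilon)Rb^\alpha e'y$ at every vertex. Thus $F(S)\ge(1-\varepsilon)Rb^{\alpha-1}|S|$, and

$$\varphi_L(x)\ge(1-\varepsilon)Rb^{\alpha-1}pn.$$

For a single term $\ell$, split $N_\ell$ into $\lceil|N_\ell|/k\rceil$ sets of at most $k$ items, and split $N\setminus N_\ell$ into singletons. Give each part probability $p$ and the empty set the rest. Since $\sum_\ell|N_\ell|=nR$ and $k\le bL$, we obtain

$$\varphi_1(x)\le pk^\alpha\Big(\frac{nR}k+L\Big)\le\Big(1+\frac1L\Big)Rk^{\alpha-1}pn.$$

For large $L$ the ratio is at least $(1-2\varepsilon)(k/b)^{1-\alpha}$. Finally, $b=1$ if $k\le h$, and $k/b\ge h/2$ otherwise. □

**Theorem 2.4.2.** *Fix $\alpha\in[0,1)$ and $\rho\in(0,1)$. For all $k\ge1$ and $L\ge2$,*

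$$\operatorname{gap}_1(k,L,\rho)=\Theta\big(\min\{k,\ L/\ln L\}^{1-\alpha}\big),$$

*with constants depending only on $\alpha$ and $\rho$. If $L\to\infty$ and $k=o(L/\ln L)$, then $\operatorname{gap}_1(k,L,\rho)=(1-o(1))k^{1-\alpha}$.*

*Proof.* For large $L$, combine Theorems 2.1.2 and 2.2.3 with Proposition 2.4.1. The gap is at least one, and it is nondecreasing in $L$ because terms with $a_\ell=0$ can be added. This covers the remaining values of $L$. □

## Appendix: Proof of Lemma 2.3.1

**Lemma 2.3.1.** *For large $L$, every positive $\theta$ with $|\theta|\le(1-\varepsilon)\gamma$ satisfies $\Pr(v\in K(\theta))\le L^{-r-\varepsilon/2}$.*

*Proof.* Put $\kappa=\beta+1=1/(1-\alpha)$. For fixed $\lambda>0$ and any $C>0$, Dirichlet's integral and Stirling's formula give

$$\int_{z\ge0,\ \sum_jz_j\le C}\ \prod_{j=1}^Rz_j^{\lambda-1}\,dz=\frac{C^{\lambda R}\,\Gamma(\lambda)^R}{\Gamma(\lambda R+1)},\qquad\Gamma(\lambda R+1)^{1/R}=(1+o(1))\Big(\frac{\lambda R}e\Big)^\lambda.$$

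In particular, the density of $\xi$ on the simplex is $\Gamma(\kappa R+1)\Gamma(\kappa)^{-R}\prod_j\xi_j^{\kappa-1}$. The terms $\ell_j$ are independent and uniform in disjoint groups, so the arithmetic–geometric mean inequality gives

$$\mathbb E\prod_{j=1}^R\theta_{\ell_j}\le\Big(\frac{|\theta|}{mR}\Big)^R.\tag{9}$$

Note also that $mR=(1-o(1))L$ and $\gamma^\kappa=\alpha^\beta L/R$. We claim that, uniformly in $\theta$,

$$\Pr(v\in K(\theta))^{1/R}\le\frac{1+o(1)}e\Big(\frac{|\theta|}\gamma\Big)^\kappa.\tag{10}$$

If $\alpha=0$, the conditional probability given $\ell_1,\dots,\ell_R$ is at most $R!\prod_j\theta_{\ell_j}$. Then (10) follows from (9) and Stirling's formula.

If $\alpha>0$, condition on $\ell_1,\dots,\ell_R$ and substitute $\xi_j=\theta_{\ell_j}^{1-\alpha}z_j^\alpha$. The condition $v\in K(\theta)$ becomes $\sum_jz_j\le|\theta|$, and

$$\xi_j^{\kappa-1}d\xi_j=\alpha\,\theta_{\ell_j}z_j^{\beta-1}dz_j.$$

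We drop the restriction $\sum_j\xi_j\le1$ and use $\alpha\Gamma(\beta)/\Gamma(\kappa)=1/\kappa$. The conditional probability is then at most

$$\frac{\Gamma(\kappa R+1)}{\Gamma(\beta R+1)}\cdot\frac{|\theta|^{\beta R}}{\kappa^R}\prod_j\theta_{\ell_j}.$$

Since $\beta/\kappa=\alpha$, the $R$-th root of the first factor is $(1+o(1))(\kappa R/e)\alpha^{-\beta}$. Together with (9), this yields

$$\Pr(v\in K(\theta))^{1/R}\le(1+o(1))\frac{R\,|\theta|^\kappa}{e\,\alpha^\beta L},$$

which is (10).

Finally, suppose $|\theta|\le(1-\varepsilon)\gamma$. Since $\kappa\ge1$, the right-hand side of (10) is at most $e^{-1-\varepsilon/2}$ for large $L$. As $R\ge r\ln L$, the probability is at most $L^{-r(1+\varepsilon/2)}\le L^{-r-\varepsilon/2}$. □
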